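\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Critical slowing down and the range of the histogram Monte Carlo method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error estimates for histogram reweighting commonly count a run of $n$ sweeps as about $n/2\tau$ independent samples, where $\tau$ is the relaxation time of the algorithm. We prove that this can undercount by a power of the system size. Consider an equilibrium run of continuous-time single-spin-flip dynamics for the critical Ising model on an $L\times L$ torus, and let $z$ be an exponent that bounds the relaxation times for periodic and for all fixed boundary conditions. For $a>z$, a run of $n=L^a$ sweeps has asymptotically the same range of validity as $n$ independent samples, $L|\beta-\beta_c|<\frac12\sqrt{\pi a}$, and the same error at the edge of that range. The costs of critical slowing down and of extrapolation therefore do not multiply. For fixed $L|\beta-\beta_c|>\sqrt{\pi z/8}$, the correlation time of the reweighted energy stays bounded as $L\to\infty$. We also treat Ising, Potts and spin-glass models of $N$ spins with bounded degree and with coupling strengths bounded above and below, at any fixed positive temperature. For shifts $|\Delta\beta|\le1$, the correlation time of the weights is of order $1/(N\Delta\beta^2)$ once $N\Delta\beta^2$ exceeds a constant times $\log(2+\tau)$.
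\end{abstract}

\maketitle

\section{Introduction}

A simulation performed at one temperature carries information about nearby temperatures. Valleau and Card~\cite{VC72} put this observation to work in the early seventies, and since the paper of Ferrenberg and Swendsen~\cite{FS88} the single histogram method has been a routine part of finite-size scaling studies. It is used above all at critical points, where successive states of a simulation are very strongly correlated.

The method is quickly described. Let $\mu$ be the Boltzmann distribution at the inverse temperature $\beta_0$ of the simulation and $\nu$ the one at the target $\beta=\beta_0+\delta$. We write $\mu(X)$ and $\nu(X)$ for the corresponding averages, and $A_nX$ for the average of $X$ over the $n$ sampled states. The weight of a state of energy $E$, and the estimate of $\nu(X)$, are
\begin{equation}
f=\frac{\e^{-\delta E}}{\mu(\e^{-\delta E})},\qquad
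\widehat X=\frac{A_n(fX)}{A_nf}.
\label{single}
\end{equation}
The normalization of $f$ cancels from $\widehat X$. The denominator $A_nf$ is the estimated value of the partition function ratio $Z(\beta)/Z(\beta_0)$ divided by its true value.

How large can $\delta$ be? Newman and Palmer~\cite{NP99} argued that the limit is set by the most extreme energies sampled. Modeling the histogram as a Gaussian of width $\sigma$ with its tails removed, they derived a formula for the resulting error and found that the range grows as the square root of $\log n$. For independent samples this picture is now rigorous. Ben Arous, Bogachev and Molchanov~\cite{BBM05} found the limit laws of sums of random exponentials, and Chatterjee and Diaconis~\cite{CD18} showed that the method succeeds when $n$ is well above the typical value of $f$ under $\nu$ and fails when it is well below. (See also Ref.~\onlinecite{RAT15}.) For a Gaussian histogram the condition reads
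\begin{equation}
|\delta|\,\sigma<\sqrt{2\log n}.
\label{criterion}
\end{equation}

The states generated by a real simulation are not independent. Newman and Palmer assumed that measurements are spaced by much more than the correlation time $\tau$ of the algorithm, and for closer spacing pointed to the usual correction~\cite{MKB73}, by which $n$ sweeps count as $n/(1+2\tau)$ samples. On this reckoning the length of run required is $\tau$ \emph{times} the number of independent samples required. Ferrenberg, Landau and Swendsen~\cite{FLS95} recognized that the statistical error really involves the correlation times of the reweighted quantities, which depend on $\delta$, and studied it by simulation. It is also known that discarding samples cannot reduce the asymptotic variance of a reversible chain~\cite{Geyer92}, and that a fixed Gaussian sequence with sufficiently decaying correlations has the same extremes as an independent one~\cite{Berman64}. These results do not determine the errors at a critical point, where $\tau$ and $n$ both grow as powers of the system size. We know of no earlier rigorous treatment of that case.

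In this paper we give one for the system used as the example in Ref.~\onlinecite{NP99}, the critical Ising model on an $L\times L$ lattice. We take periodic boundaries and continuous-time single-spin-flip dynamics started in equilibrium. Put
\begin{equation}
\delta=\gamma/L,\qquad \kappa=4\gamma^2/\pi,
\label{kappa}
\end{equation}
with $\gamma\ne0$ fixed. The number of independent samples required is then $L^{\kappa+o(1)}$. Let $z$ be an exponent bounding the relaxation times for periodic and for all fixed boundary conditions. Such a $z$ exists~\cite{LS12}, and simulations with periodic boundaries suggest the value $2.17$~\cite{NB96}. We show that
\begin{equation}
n=L^{\max(z,\kappa)+\epsilon}\ \mbox{sweeps suffice, for every $\epsilon>0$,}
\label{headline}
\end{equation}
where the usual reckoning asks for $L^{z+\kappa}$. The exponent is exact when $\kappa\ge z$. More precisely, for runs of length $L^a$ with $a>z$, the criterion~(\ref{criterion}) holds with $n$ equal to the number of \emph{sweeps}, and the truncated-Gaussian formula for the error is asymptotically exact.

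The reason can be given informally. A logarithmic specific heat means that every octave of length scales contributes equally to the variance of the energy. A state of large weight has an unusual energy on all scales at once, and it begins to lose its weight as soon as the shortest scales relax. Once the scales up to $\ell$ have relaxed, which takes a time $\ell^z$, only a fraction $\ell^{-\kappa}$ of the weight is left. For $\kappa>z$ the slow modes therefore carry too little weight to matter. This is the mechanism of multiplicative chaos~\cite{Kahane85}, and our truncation of the weights on all scales is borrowed from that subject~\cite{Berestycki17}. Here, however, no Gaussian or exact description of the dynamics is available. The main step is a static estimate: a critical block retains the full logarithmic specific heat whatever spins are fixed on its boundary.

Section~\ref{scales} bounds the errors of a run by equilibrium quantities, and Section~\ref{static} evaluates these at the critical point. Section~\ref{sample} treats the range of validity, and Section~\ref{statistical} the statistical errors. Section~\ref{general} proves a version of the results, without sharp constants, for a broad class of lattice models at any positive temperature. Section~\ref{concs} contains our conclusions.

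\section{Correlation times and length scales}
\label{scales}

Consider $N$ spins $s_x$, each taking finitely many values. Throughout the paper the simulation runs in continuous time and obeys detailed balance with respect to $\mu$, and every change of a single spin occurs at a rate between a constant $c_0>0$ and $1$. The Metropolis and heat-bath algorithms with updates at Poisson times are examples. One unit of time is a sweep. The run starts in equilibrium, and we record one state per sweep. The letters $c$ and $C$ denote positive constants, independent of the system size, whose values may change from line to line.

Write $(g,h)=\mu(gh)$ and $\|g\|^2=(g,g)$. Let $\mathcal L$ be the generator of the dynamics and $\Dir(h)=-(h,\mathcal Lh)$ its Dirichlet form. The relaxation time $\tau$ is the smallest constant such that $\Var_\mu h\le\tau\Dir(h)$ for all $h$. For $\mu(g)=0$ we use the norm~\cite{KV86}
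\begin{equation}
\|g\|_{-1}^2=\int_0^\infty(g,\e^{t\mathcal L}g)\,{\rm d}t
=\sup_h\frac{(g,h)^2}{\Dir(h)},
\label{variational}
\end{equation}
so that $\tau[g]=\|g\|_{-1}^2/\|g\|^2$ is the integrated correlation time of $g$. A mode with decay rate $\lambda$ has its variance inflated, for large $n$, by the factor $\sum_{k\in\mathbb Z}\e^{-\lambda|k|}=\coth(\lambda/2)$, and for finite $n$ by no more than this. The factor lies between $\max(1,2/\lambda)$ and $1+2/\lambda$. Hence
\begin{equation}
n\Var(A_ng)\le\|g\|^2+2\|g\|_{-1}^2 .
\label{variance}
\end{equation}

Since $\widehat X-\nu(X)=A_n[f(X-\nu(X))]/A_nf$, the correlation times relevant to reweighting are
\begin{equation}
\tau_X=\tau[f(X-\nu(X))],\qquad \tau_{\rm w}=\tau[f-1].
\end{equation}
As $n\to\infty$ in a fixed system, the asymptotic variance of $\widehat X$ exceeds that for independent samples by a factor between $\max(1,2\tau_X)$ and $1+2\tau_X$. The time $\tau_{\rm w}$ of the weights plays the same role for the free energy.

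Now suppose that we are given a decreasing sequence of sets of spins, which we call frozen, beginning with all the spins and ending with none. Let $\Pi_0,\ldots,\Pi_{J+1}$ be the conditional expectations under $\mu$ given these sets, so that $\Pi_0g=g$ and $\Pi_{J+1}g=\mu(g)$. Let $\theta_j\ge1$ be numbers such that
\begin{equation}
\|h-\Pi_jh\|^2\le\theta_j\Dir(h)\quad\mbox{for all $h$.}
\label{poincare}
\end{equation}
The freezing is only a device of the proof; in the simulation all spins move.

\begin{lemma}
\label{multi}
For every $g$,
\begin{equation}
\|g-\mu(g)\|_{-1}\le\sum_{j=0}^J\sqrt{\theta_{j+1}}\,\|\Pi_jg\|.
\label{multiscale}
\end{equation}
Moreover, if $w_0,\ldots,w_J>0$ and $S$ is the set of states on which $\Pi_jf\le w_j$ for all $j\le J$, then for every $X$
\begin{equation}
\mathbb E\,|A_n(fX)-\nu(X)|\le
\sqrt{\frac{3\,\nu(X^2)}{n}}\;\sum_{j=0}^J\sqrt{\theta_{j+1}w_j}
+2\,\nu(|X|\one_{S^c}).
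\label{truncated}
\end{equation}
\end{lemma}

\begin{proof}
The $\Pi_j$ are nested orthogonal projections, so
\[
(g-\mu(g),h)=\sum_{j=0}^J\bigl((\Pi_j-\Pi_{j+1})g,\;h-\Pi_{j+1}h\bigr),
\]
and $\|(\Pi_j-\Pi_{j+1})g\|\le\|\Pi_jg\|$. Equations~(\ref{poincare}) and~(\ref{variational}) now give~(\ref{multiscale}).

Next take $g=fX\one_S$. The function $\Pi_jg$ vanishes unless $\Pi_jf\le w_j$, and $(\Pi_jg)^2\le\Pi_jf\cdot\Pi_j(fX^2)$ by the Cauchy--Schwarz inequality. Thus $\|\Pi_jg\|^2\le w_j\nu(X^2)$. By~(\ref{variance}) and~(\ref{multiscale}), the standard deviation of $A_ng$ is at most the first term on the right of~(\ref{truncated}). The remainder $fX\one_{S^c}$ contributes at most the second.
\end{proof}

Inequalities of the type~(\ref{multiscale}) are familiar from the theory of particle systems and from homogenization~\cite{GJ14,AKM16}. To use it we need to know how much smaller $\Pi_jf$ is than $f$.

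Suppose that, once the frozen spins are fixed, the others fall into blocks $B$ which do not interact. Let $E_B$ be the sum of the terms of the energy involving $B$, and put
\[
\psi_B(t)=\log\Pi_j\exp[-t(E_B-\Pi_jE_B)],\qquad \Psi=\sum_B\psi_B .
\]
These functions are convex, vanish at $t=0$, and depend on the frozen spins. The blocks are conditionally independent, so $\Pi_j[(f/\Pi_jf)^t]=\exp[\Psi(t\delta)-t\Psi(\delta)]$. Also, $f/\Pi_jf$ is the conditional density of $\nu$ with respect to $\mu$. Taking $t=2$ and $t=1-\alpha$, with $0<\alpha<1$, we get
\begin{align}
\|\Pi_jf\|^2&\le\|f\|^2\max\exp[\,2\Psi(\delta)-\Psi(2\delta)\,],
\label{second}\\
\nu\bigl[(\Pi_jf/f)^\alpha\bigr]&\le\max\exp[\,\Psi((1-\alpha)\delta)-(1-\alpha)\Psi(\delta)\,],
\label{fractional}
\end{align}
where the maxima are over the frozen spins. By convexity each block makes a nonpositive contribution to both exponents, so any blocks may be omitted from $\Psi$.

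\section{Energy fluctuations at the critical point}
\label{static}

In this section and the next two, $E=-\sum_{xy}s_xs_y$ is the nearest-neighbor Ising energy on the $L\times L$ torus, $\beta_0=\beta_c=\frac12\log(1+\sqrt2)$, and $\delta$ and $\kappa$ are given by~(\ref{kappa}). Constants may depend on $\gamma$. For a bond $e=xy$ we put $\varepsilon_e=s_xs_y-1/\sqrt2$, which has mean zero in the infinite-volume critical state $\mu_\infty$~\cite{MW73}. Let $\Lambda_r=[-r,r]^2\cap\mathbb Z^2$, and let $\mu_r^\xi$ be the critical measure in $\Lambda_r$ with the spins on its perimeter $\partial\Lambda_r$ fixed to $\xi$.

Besides standard correlation inequalities, we rely on the following published results.

\begin{enumerate}
\item[(A)] Ferdinand and Fisher~\cite{FF69}: on the torus, uniformly for $L|\beta-\beta_c|$ bounded, the variance of $E$ is $\sigma^2+O(L^2)$, where
\[
\sigma^2=(8/\pi)L^2\log L .
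\]

\item[(B)] Hongler and Smirnov~\cite{HS13}: for a bond $e$ at the origin and plus boundary spins, $\mu_r^+(\varepsilon_e)\le C/r$.

\item[(C)] Duminil-Copin, Hongler and Nolin~\cite{DHN11}: in the critical Fortuin--Kasteleyn (FK) representation, an open path crosses the annulus between $\partial\Lambda_r$ and $\partial\Lambda_{2r}$ with probability at most $1-c$, uniformly in $r$ and in the boundary conditions.

\item[(D)] Lubetzky and Sly~\cite{LS12}: there is a finite $z$ such that the relaxation time is at most $CL^z$ on the torus, and at most $C\ell^z$ in any rectangle with sides at most $\ell$ and any fixed boundary spins.

\item[(E)] McCoy and Wu~\cite{MW73}: $\mu_\infty(s_xs_y)\ge c\,(1+|x-y|)^{-1/4}$.
\end{enumerate}
From now on $z$ is any exponent for which (D) holds.

We first record what (A) says about the weights. Write $U(\beta)$ for the internal energy. The variance of $E$ is the second derivative of $\log Z$, so integrating (A) gives
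\begin{equation}
U(\beta)-U(\beta_c)=-\frac8\pi\gamma L\log L+O(L),\qquad
cL^{2\kappa}\le\|f\|^2\le CL^{2\kappa},
\label{thermo}
\end{equation}
and
\begin{equation}
\log f=\kappa\log L+|\delta|\sigma\,Y+O(1),\qquad
Y=-\sgn(\gamma)\,\frac{E-U(\beta)}{\sigma}.
\label{logf}
\end{equation}
Here the $O(1)$ term is not random, and $|\delta|\sigma=\sqrt{2\kappa\log L}$. In the same way (A) gives $\log\nu(\e^{tY})\to t^2/2$ for every $t$. Thus under $\nu$ the variable $Y$ tends to a standard normal variable, with convergence of all moments.

We need similar information inside a block with arbitrary boundary spins. The first step is a standard consequence of (C), whose proof we include.

\begin{lemma}
\label{mixing}
For each $\eta>0$ there is a $k$ such that $\mu_R^\xi(\zeta)\le(1+\eta)\,\mu_R^{\xi'}(\zeta)$ whenever $R\ge k^3r$ and $r\ge1$, for all $\xi$, $\xi'$ and all configurations $\zeta$ of $\Lambda_r$.
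\end{lemma}

\begin{proof}
Let $\phi$ be the FK measure on the bonds between $\Lambda_r$ and $\partial\Lambda_R$, with both boundaries wired together~\cite{Grimmett06}. The partition function of this annulus with boundary spins $\zeta,\xi$ is a constant times $\phi(F)$, where $F$ is the event that no open path joins two boundary spins of opposite sign. It suffices to show that $\phi(F)$ is, up to a factor close to $1$, a function of $\zeta$ times a function of $\xi$.

Cut the annulus into three at radii $kr$ and $k^2r$. Let $H_1,H_2,H_3$ be the events that no open path crosses the inner, middle and outer parts. By (C), their probabilities tend to $1$ as $k\to\infty$. Let $F_1$ be the event that $H_1$ occurs and no open path joins opposite spins of $\zeta$, and define $F_3$ likewise from $H_3$ and $\xi$. Then $F_1$ depends only on the inner part, $F_3$ only on the outer part, and $F\cap H_1\cap H_3=F_1\cap F_3$. All these events are decreasing, so the FKG inequality gives
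\[
\phi(F_1)\phi(F_3)\le\phi(F)\le\frac{\phi(F_1\cap F_3)}{\phi(H_1)\phi(H_3)} .
\]

Let $\phi^0$ be $\phi$ conditioned on all bonds of the inner part being closed. By monotonicity, $\phi(F_3\,|\,F_1)\le\phi^0(F_3)$. Now reveal all bonds touching $\Lambda_{kr}$ or a site joined to it by an open path. On $H_2$ this exploration does not reach the outer part, and the remaining bonds are distributed as if all the revealed bonds were closed. Hence $\phi(F_3)\ge\phi(H_2)\phi^0(F_3)$. Altogether,
\[
1\le\frac{\phi(F)}{\phi(F_1)\phi(F_3)}\le\frac1{\phi(H_1)\phi(H_2)\phi(H_3)}. \qedhere
\]
\end{proof}

Let $\langle\cdot\rangle$ denote a critical average, either in a square with any fixed boundary spins or on a torus. Distances between bonds are measured between their midpoints, in the maximum norm. On a torus we take the distance to the boundary to be half the side.

\begin{lemma}
\label{products}
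Given bonds $e_1,\ldots,e_k$, let $\rho_i$ be $1$ plus the distance from $e_i$ to the nearest of the other bonds or to the boundary, whichever is smaller. Then
\begin{equation}
|\langle\varepsilon_{e_1}\cdots\varepsilon_{e_k}\rangle|\le\prod_{i=1}^k\frac C{\rho_i},
\label{kpoint}
\end{equation}
with $C$ independent of $k$ and of the boundary spins.
\end{lemma}

\begin{proof}
We first show that $|\mu_R^\xi(\varepsilon_e)|\le C/R$ for a bond at the origin. We may assume that $R$ is large. Choose $r\ge cR$ so that Lemma~\ref{mixing} applies with $\eta=1$, and let $h(\zeta)=\mu_r^\zeta(\varepsilon_e)$. Replacing the boundary spins by plus spins can only increase the mean of a product of spins~\cite{Ginibre70}, so (B) gives $h\le C/r$. Since $\mu_\infty(h)=0$, this one-sided bound implies $\mu_\infty(|h|)\le2C/r$. The state $\mu_\infty$ is a mixture of the measures $\mu_R^{\xi'}$, so
\[
|\mu_R^\xi(\varepsilon_e)|\le\mu_R^\xi(|h|)\le2\mu_\infty(|h|)\le C/R .
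\]

For the general case, surround each $e_i$ having $\rho_i\ge20$ by a square of radius $\lfloor\rho_i/4\rfloor$ centered at one of its ends. These squares are disjoint and avoid the other bonds. Given all spins outside their interiors, the corresponding $\varepsilon_{e_i}$ are independent, with means at most $C/\rho_i$ in magnitude. Each remaining factor is at most $2\le40/\rho_i$ in magnitude.
\end{proof}

We can now prove the estimate on which the results at the critical point rest.

\begin{lemma}
\label{block}
Let $B$ be the interior of a square of side $\ell$ with fixed boundary spins, and let $v$ be the variance of $E_B$. Uniformly in the boundary spins, as $\ell\to\infty$,
\begin{equation}
v\ge\Bigl(\frac8\pi-o(1)\Bigr)\ell^2\log\ell,
\label{blockvar}
\end{equation}
and for $|t|\le c/(\ell\log\ell)$,
\begin{equation}
\bigl|\psi_B(t)-\tfrac12vt^2\bigr|\le C\,(|t|\,\ell\log\ell)^3.
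\label{cubic}
\end{equation}
\end{lemma}

\begin{proof}
Up to a sign and an additive constant, $E_B$ equals $W=\sum_e\varepsilon_e$, the sum being over bonds with an end in $B$.

We start with~(\ref{cubic}). Put $G(e,e')=1/(1+|e-e'|)$, and define $G(e,\partial)$ in the same way using the distance to the boundary. Then $1/\rho_i\le G(e_i,\partial)+\sum_{j\ne i}G(e_i,e_j)$. Inserting this in~(\ref{kpoint}) and expanding, we bound $\langle W^k\rangle$ by $C^k$ times a sum of $k^k$ terms. In each term every index $i$ points either to another index or to $\partial$.

We sum over the positions of the bonds by repeatedly removing an index to which nothing points. Each removal costs a factor $\sum_eG(e,e')\le C\ell$ or $\sum_eG(e,\partial)\le C\ell\log\ell$. What remains is a set of cycles. A cycle of length $p\ge2$ contributes
\[
\operatorname{tr}G^p\le\Bigl(\sum_{e,e'}G(e,e')^2\Bigr)^{p/2}\le(C\ell^2\log\ell)^{p/2}.
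\]
Hence $\langle W^k\rangle\le(Ck\,\ell\log\ell)^k$ for all even $k$. It follows that $\langle\exp[c|W-\langle W\rangle|/(\ell\log\ell)]\rangle\le2$ for some $c>0$, and Taylor's theorem gives~(\ref{cubic}).

For~(\ref{blockvar}), fix a small $b>0$, on which the $O$ terms below may depend. Let $I_1\subset I_2$ be the sets of bonds at distance at least $2b\ell$ and at least $b\ell$ from the boundary. Let $W_1$ and $W_2$ be the corresponding parts of $W$. By Lemma~\ref{products}, two bonds of $I_2$ at distance $r$ satisfy
\begin{equation}
\cov(\varepsilon_e,\varepsilon_{e'})=O\bigl((1+r)^{-2}\bigr).
\label{decay}
\end{equation}
We claim that, uniformly for $e\in I_1$,
\begin{equation}
\sum_{e'\in I_2}\cov(\varepsilon_e,\varepsilon_{e'})=\Bigl(\frac4\pi+o(1)\Bigr)\log\ell .
\label{rowsum}
\end{equation}

To see this we compare with the $\ell\times\ell$ torus. There~(\ref{decay}) also holds, and the sum over all $e'$ is $(4/\pi)\log\ell+O(1)$, by (A) and the equivalence of the $2\ell^2$ bonds. In both systems the means $\langle\varepsilon_e\rangle$ and $\langle\varepsilon_{e'}\rangle$ are $O(1/\ell)$, so their products contribute $O(1)$ to the sum.

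Now fix $\eta>0$ and let $r\le c'\ell$, where $c'$ is small in terms of $b$ and $\eta$. The conditioning used in Lemma~\ref{products} expresses $\langle\varepsilon_e\varepsilon_{e'}\rangle$ as the mean of a function of the spins within distance $C(1+r)$ of $e$. This function is the same in both systems and is bounded by $C(1+r)^{-2}$. By Lemma~\ref{mixing} its two means differ by at most $C\eta(1+r)^{-2}$. The bonds with $r>c'\ell$ contribute a bounded amount in either system, by~(\ref{decay}). The two sums therefore differ by at most $C\eta\log\ell$ plus a constant, and~(\ref{rowsum}) follows because $\eta$ is arbitrary.

By~(\ref{decay}), $\Var W_2=O(\ell^2\log\ell)$. Also $\cov(W_1,W_2-W_1)=O(\ell^2)$, since a bond of $I_1$ at distance $d$ from $I_2\setminus I_1$ contributes $O(\log(2\ell/d))$, and there are $O(\ell)$ such bonds for each $d$. With~(\ref{rowsum}) this gives
\[
\Var W_1=\Bigl(\frac8\pi(1-4b)^2+o(1)\Bigr)\ell^2\log\ell .
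\]

It remains to check that the boundary layer cannot cancel these fluctuations. Given the spins on which $W-W_2$ depends, each $\varepsilon_e$ with $e\in I_1$ has conditional mean $O(1/\ell)$, so $W_1$ has conditional mean $O(\ell)$. Therefore
\[
|\cov(W_1,W-W_2)|\le O(\ell)\sqrt{\Var(W-W_2)}\le O(\ell)\sqrt v+O\bigl(\ell^2\sqrt{\log\ell}\bigr).
\]
Combining these estimates,
\[
\sqrt{v\Var W_1}\ge\cov(W_1,W)\ge(1-o(1))\Var W_1-O(\ell)\sqrt v .
\]
Hence $v\ge(1-o(1))\Var W_1$, and letting $b\to0$ proves~(\ref{blockvar}).
\end{proof}

We now choose the frozen sets. Put $\ell_j=2^j$, and let $J$ be the largest integer with $\ell_J\le L/(\log L)^3$. Label the sites by $\{0,\ldots,L-1\}^2$. At level $j\le J$ we freeze those sites that have a coordinate divisible by $\ell_j$.

\begin{lemma}
\label{levels}
For each $\eta>0$ there are $\alpha\in(0,1)$ and $C$ such that, for large $L$ and all $0\le j\le J$, we may take $\theta_{j+1}=C\ell_j^{z+\eta}$, and
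\begin{equation}
\|\Pi_jf\|^2\le C\ell_j^{-2\kappa+\eta}\|f\|^2,\qquad
\nu\bigl[(\Pi_jf/f)^\alpha\bigr]\le C\ell_j^{-\alpha(\kappa-\eta/2)}.
\label{levelbounds}
\end{equation}
\end{lemma}

\begin{proof}
The blocks at level $j$ are rectangles with sides less than $\ell_j$. The relaxation time of independent blocks is the largest of their individual relaxation times, so by (D) the inequality~(\ref{poincare}) holds with $C\ell_j^z$ for $j\le J$. At level $J+1$ it holds with $CL^z\le C\ell_J^{z+\eta}$.

Omit all blocks except $\lfloor L/\ell_j\rfloor^2=(1-o(1))L^2/\ell_j^2$ complete squares, and let $V$ be the sum of their variances. By Lemma~\ref{block}, once $\ell_j$ exceeds a constant,
\[
\Psi(t)=\tfrac12Vt^2\,[1+O(1/\log L)]\quad\mbox{for $|t|\le2|\delta|$.}
\]
The same lemma gives $\delta^2V\ge(2\kappa-o(1))\log\ell_j$ as $\ell_j\to\infty$. To leading order, the exponents in~(\ref{second}) and~(\ref{fractional}) are $-\delta^2V$ and $-\frac12\alpha(1-\alpha)\delta^2V$. Choosing $\alpha$ with $\alpha\kappa<\eta/2$ gives~(\ref{levelbounds}) for all $\ell_j$ above a constant. For smaller $\ell_j$ it suffices that the exponents are nonpositive.
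\end{proof}

\section{Finite sample size errors}
\label{sample}

The approximation made in Ref.~\onlinecite{NP99} is that a finite set of independent samples reproduces the ideal histogram up to a cutoff and contains nothing beyond it. We now show that this is asymptotically exact for the correlated run, and that the cutoff lies where the weight equals the number of sweeps. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\widehat U$ be the estimate~(\ref{single}) of the internal energy.

\begin{theorem}
\label{range}
Consider the critical Ising model on the $L\times L$ torus, with the dynamics of Section~\ref{scales}. Fix $\gamma\ne0$, and let $L\to\infty$ with $\log n/\log L\to a$, where $z<a<\infty$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] For any observables $X=X_L$ with $\nu(X^2)$ bounded,
\begin{equation}
A_n(fX)-\nu(X\one_{f\le n})\to0 .
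\label{cutoff}
\end{equation}

\item[(b)] Suppose that $\sqrt{2\log n}-|\delta|\sigma\to x\in[-\infty,\infty]$. Then $A_nf\to\Phi(x)$. If $x=\infty$, then $[\widehat X-\nu(X)]/\sqrt{\Var_\nu X}\to0$ for all nonconstant observables. If $x$ is finite, then
\begin{equation}
\frac{\widehat U-U(\beta)}{\sigma}\to\sgn(\gamma)\,\frac{\varphi(x)}{\Phi(x)} .
\label{deltau}
\end{equation}

\item[(c)] With $\gamma_a=\frac12\sqrt{\pi a}$,
\begin{equation}
\frac{\widehat U-U(\beta_c)}{L\log L}\to-\frac8\pi\,\sgn(\gamma)\min(|\gamma|,\gamma_a).
\label{saturation}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\eta>0$ with $z+4\eta<a$, and put
\[
K=\log L,\qquad w=\min(n/K^2,\,L^{\kappa+\eta}),\qquad w_j=Kw\,\ell_j^{-\kappa+\eta}.
\]
We divide the states into three classes according to their weight.

For the states with $f\le w$, we apply~(\ref{truncated}) to $X\one_{f\le w}$. By Lemma~\ref{levels},
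\[
\frac1n\Bigl(\sum_j\sqrt{\theta_{j+1}w_j}\Bigr)^2
\le\frac{CKw}{n}\bigl(1+L^{z-\kappa+3\eta}\bigr)
\le\frac CK+\frac{CKL^{z+4\eta}}{n}\to0 .
\]
A state with $f\le w$ lying outside $S$ has $\Pi_jf/f>K\ell_j^{-\kappa+\eta}$ for some $j$. By Markov's inequality and~(\ref{levelbounds}), such states have total $\nu$-probability at most
\[
CK^{-\alpha}\sum_j\ell_j^{-\alpha\eta/2}\to0 .
\]
By the Cauchy--Schwarz inequality the last term of~(\ref{truncated}) also tends to zero. Hence $A_n(fX\one_{f\le w})-\nu(X\one_{f\le w})\to0$.

The states with $w<f\le Kn$ have $\nu$-probability at most
\[
\nu(f>L^{\kappa+\eta})+\nu(n/K^2<f\le Kn).
\]
Both terms tend to zero by~(\ref{logf}) and the asymptotic normality of $Y$, the second because it confines $Y$ to an interval of vanishing length. These states therefore make a contribution of vanishing mean absolute value to both terms of~(\ref{cutoff}).

Finally, $\mu(f)=1$, so the probability that any of the $n$ samples has $f>Kn$ is at most $1/K$.

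(b) By~(\ref{logf}), the condition $f\le n$ is the same as
\[
Y\le\bigl(\sqrt{2\log n}-|\delta|\sigma\bigr)\,
\frac{\sqrt{2\log n}+|\delta|\sigma}{2|\delta|\sigma}+o(1),
\]
and the right side tends to $x$. Part~(a) with $X=1$ gives $A_nf\to\Phi(x)$. If $x=\infty$, we apply~(a) to $[X-\nu(X)]/\sqrt{\Var_\nu X}$. If $x$ is finite, we apply it to $Y$ and obtain $A_n(fY)\to-\varphi(x)$, which gives~(\ref{deltau}).

(c) Take $\gamma>0$; the other sign is treated in the same way. If $\gamma<\gamma_a$, then $\kappa<a$ and $x=\infty$, so the claim follows from~(b) and~(\ref{thermo}).

Let $\gamma\ge\gamma_a$. For a given run, $\widehat U$ is a nonincreasing function of $\gamma$. Comparison with values just below $\gamma_a$ gives the required upper bound on $\widehat U$. For the lower bound, consider the weights belonging to $\gamma_a$. With probability at least $1-1/K$, no sample has weight above $Kn$. By~(\ref{logf}) every sampled energy, and hence $\widehat U$, is then at least $U(\beta_c+\gamma_a/L)-o(L\log L)$.
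\end{proof}

The same limits hold for $n$ independent samples, since the variance of $A_n(fX\one_{f\le w})$ is then at most $w\nu(X^2)/n$ and the rest of the proof is unchanged. Equation~(\ref{deltau}) is the error-function formula of Newman and Palmer, in the case where only one tail matters. The cutoff now contains no fitted constant and no reference to $\tau$.

We can turn the result around and ask how long a run must be. Call an exponent $a$ \emph{sufficient} if, for runs of $\lceil L^a\rceil$ sweeps, $\widehat X-\nu(X)\to0$ in probability for all observables with $|X|\le1$.

\begin{corollary}
\label{length}
For the same model and dynamics, and fixed $\gamma\ne0$, every $a>\max(z,\kappa)$ is sufficient and no $a<\max(\frac74,\kappa)$ is sufficient. If only one state in every $\lceil\tau\rceil$ sweeps is kept, then no $a<\frac74+\kappa$ is sufficient.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{range}(b).

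Suppose that we have at most $L^{\kappa-2\eta}$ equilibrium samples, for some $\eta>0$, however they are correlated. With probability at least $1-L^{-\eta}$ none has $f>L^{\kappa-\eta}$. The indicator of this event is then estimated to be $0$, although its true mean tends to $1$ by~(\ref{logf}). So no $a<\kappa$ is sufficient.

Next let $M$ be the magnetization. By Griffiths' inequality, $\mu(M^2)$ is at least the mean square magnetization of a subsquare of side $cL$. By Lemma~\ref{mixing} and (E), therefore,
\begin{equation}
\mu(M^2)\ge cL^{15/4},\qquad\mbox{while}\qquad\Dir(M)\le2L^2 .
\label{magnet}
\end{equation}
This gives the known bound $\tau\ge cL^{7/4}$~\cite{LS12}. A thinned run thus has at most $1+CL^{a-7/4}$ samples, and the last assertion follows from the preceding paragraph.

Finally let $a<\frac74$. The mean square change of $M$ in time $t$ is at most $2t\Dir(M)$. Splitting the run into dyadic intervals, we find that the largest change of $M$ between samples has root mean square at most $CL\sqrt n\log(2n)=o(L^{15/8})$. By Lebowitz's inequality~\cite{Lebowitz74}, $\mu(M^4)\le3\mu(M^2)^2$, so the first sample has $|M|\ge cL^{15/8}$ with probability at least $c$. With probability bounded below, then, all samples have the same sign of $M$. The estimate of $\nu(\sgn M)=0$ is then $\pm1$.
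\end{proof}

For $\kappa\ge z$, keeping only one state per relaxation time therefore lengthens the required run by a factor of at least $L^{7/4-o(1)}$.

\section{Statistical errors}
\label{statistical}

We next consider very long runs, where the error bars are governed by $\tau_X$ and $\tau_{\rm w}$. Some condition on $X$ is needed here, since an observable proportional to $1/f$ would undo the reweighting. Let $\nu_2$ be the Boltzmann distribution at $\beta_0+2\delta$, whose density with respect to $\mu$ is $f^2/\|f\|^2$. For nonconstant $X$ and $p>1$ we put
\[
m_p(X)=\frac{\nu_2(|X-\nu(X)|^{2p})^{1/p}}{\nu_2(|X-\nu(X)|^2)} .
\]

Let $\mathcal T$ be any Markov operator preserving $\mu$, and let $g=f(X-\nu(X))$. By H\"older's inequality, $|\mathcal Tg|\le(\mathcal Tf)^{1-1/p}\,[\mathcal T(f|X-\nu(X)|^p)]^{1/p}$. We square this, apply H\"older's inequality again, and use the fact that $\mathcal T$ does not increase norms. The result is
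\begin{equation}
\frac{\|\mathcal Tg\|^2}{\|g\|^2}\le m_p(X)
\left(\frac{\|\mathcal Tf\|^2}{\|f\|^2}\right)^{1-1/p}.
\label{holder}
\end{equation}

\begin{theorem}
\label{times}
Consider the critical Ising model on the $L\times L$ torus, with the dynamics of Section~\ref{scales}. For fixed $\gamma\ne0$ and $\eta>0$ there are $p$ and $C$ such that, for all large $L$ and all nonconstant $X$,
\begin{equation}
\tau_{\rm w}\le C\bigl(1+L^{z-2\kappa+\eta}\bigr),\qquad
\tau_X\le C\,m_p(X)\bigl(1+L^{z-2\kappa+\eta}\bigr).
\label{taubound}
\end{equation}
In particular, if $|\gamma|>\sqrt{\pi z/8}$, then $\tau_{\rm w}$ is bounded as $L\to\infty$, and so is $\tau_X$ for $X=E$, $X=[E-U(\beta)]^2$ and $X=\sgn M$. On the other hand, $\tau_{\sgn M}\ge cL^{7/4-2\kappa}$ for every $\gamma>0$. (When $M=0$ we take $\sgn M$ to be the spin at the origin.)
\end{theorem}

\begin{proof}
Apply Lemma~\ref{levels} with $\eta/4$ in place of $\eta$, and take $p>1$ with $2\kappa/p\le\eta/4$. For $g=f(X-\nu(X))$, Equation~(\ref{holder}) with $\mathcal T=\Pi_j$ gives
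\[
\theta_{j+1}\|\Pi_jg\|^2\le C\,m_p(X)\,\ell_j^{z-2\kappa+3\eta/4}\,\|g\|^2 .
\]
Summing the square roots in~(\ref{multiscale}) proves the bound on $\tau_X$. For $\tau_{\rm w}$ we take $g=f$, and use $\|f-1\|^2=\|f\|^2-1\ge\frac12\|f\|^2$, which holds for large $L$ by~(\ref{thermo}).

By (A), under $\nu_2$ the variable $[E-U(\beta)]/(L\log L)$ tends with all its moments to the nonzero constant $-8\gamma/\pi$. Since $\Var_\nu E=O(L^2\log L)$, it follows that $m_p\to1$ both for $E$ and for $[E-U(\beta)]^2$. For $\sgn M$, which has mean zero and modulus one, $m_p=1$.

For the lower bound we take $g=f\sgn M$ and $h=M$ in~(\ref{variational}), so that $(g,h)=\nu(|M|)$. The inequalities of H\"older, Lebowitz and Griffiths give, for $\gamma>0$,
\[
\nu(|M|)^2\ge\frac{\nu(M^2)^3}{\nu(M^4)}\ge\tfrac13\nu(M^2)\ge\tfrac13\mu(M^2).
\]
By~(\ref{magnet}), $\|g\|_{-1}^2\ge cL^{7/4}$, while $\|g\|^2=\|f\|^2\le CL^{2\kappa}$.
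\end{proof}

The correlation time of one and the same observable thus diverges as a power of $L$ for $0<\gamma<\sqrt{7\pi/32}\simeq0.83$, and is bounded for $\gamma>\sqrt{\pi z/8}$. If (D) holds with $z\simeq2.17$, the second threshold is about $0.92$. On a $100\times100$ lattice this corresponds to a temperature shift of about $0.05$, although our bounds are asymptotic and give no numerical guarantee at that size.

\section{Other systems and temperatures}
\label{general}

The exact solution was needed to locate the thresholds. The loss of correlation itself is much more general. Consider $N$ spins with $q$ values on any graph whose degrees lie between $1$ and $d$. Let the energy be $E=\sum_{xy}V_{xy}(s_x,s_y)$, with $|V_{xy}|\le V_0$ and any fields absorbed into the bond terms. We require each bond to couple its two spins, in the sense that
\begin{equation}
|V_{xy}(i,j)-V_{xy}(i',j)-V_{xy}(i,j')+V_{xy}(i',j')|\ge1
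\label{coupling}
\end{equation}
for some values $i,i',j,j'$. This covers Ising and Potts models in any dimension, $\pm J$ spin glasses, and bounded random fields.

\begin{theorem}
\label{anytemp}
For such a system, with the dynamics of Section~\ref{scales}, let $|\delta|\le1$ and $u=N\delta^2\ge1$. With constants depending only on $q$, $d$, $V_0$, $\beta_0$ and $c_0$,
\begin{equation}
\frac cu\le\tau_{\rm w}\le C\Bigl(\frac1u+\tau\e^{-cu}\Bigr),\qquad
\tau_X\le C\Bigl(\frac1u+m_2(X)\,\tau\e^{-cu}\Bigr).
\label{universal}
\end{equation}
If $u\ge C\log(2+\tau)$, then $\tau_{\rm w}$ is of order $1/u$, and for all $n$, $X$ and $w>0$,
\begin{equation}
\mathbb E\,|A_n(fX)-\nu(X)|\le\sqrt{\nu(X^2)}\,
\Bigl[C\sqrt{w/n}+2\sqrt{\nu(f>w)}+2\e^{-cu}\Bigr].
\label{cdbound}
\end{equation}
\end{theorem}

\begin{proof}
A greedy choice gives at least $N/4d^2$ bonds, no two of which share a site or are joined by another bond. We take their pairs of ends as blocks, and freeze all other spins at level $1$. By~(\ref{coupling}), each $E_B$ takes two values differing by at least $\frac12$, whatever the frozen spins. Every state of a block has conditional probability at least $c$ at all inverse temperatures within $2$ of $\beta_0$. Hence $\psi_B''\ge c$ on $[-2,2]$, and $\Psi''\ge c_1N$ there for some $c_1>0$.

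Let $P_B$ be the conditional expectation given all spins outside $B$. These projections commute, and their product is $\Pi_1$. The operator $\mathcal N=\sum_B(1-P_B)$ has nonnegative integer eigenvalues. Each block has bounded relaxation time, so
\begin{equation}
\|h-\Pi_1h\|^2\le(h,\mathcal Nh)\le C\Dir(h).
\label{number}
\end{equation}

As in the study of noise sensitivity~\cite{BKS99}, we use the Markov operator $\mathcal T=2^{-\mathcal N}=\prod_B\frac12(1+P_B)$. Given the frozen spins, $f=(\Pi_1f)\prod_Bf_B$, where the $f_B$ are independent with mean $1$ and mean square
\[
y_B=\exp[\psi_B(2\delta)-2\psi_B(\delta)]\ge1+c\delta^2 .
\]
The operator $\mathcal T$ replaces $f_B$ by $\frac12(1+f_B)$, whose mean square is $\frac14(3+y_B)\le\e^{-c\delta^2}y_B$. Hence $\|\mathcal Tf\|\le\e^{-c_2u}\|f\|$ for some $c_2>0$. Since $\|\mathcal Tf\|\ge1$ and $u\ge1$, this also shows that $\|f-1\|^2\ge c\|f\|^2$.

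Let $g=f(X-\nu(X))$. By~(\ref{holder}) with $p=2$,
\[
\|\mathcal Tg\|^2\le m_2(X)\,\e^{-c_2u}\|g\|^2 .
\]
For $g=f-1$ the same holds with a constant in place of $m_2(X)$. Put $k=c_2u/(2\log4)$, and write $g=g'+g''$, where $g'$ and $g''$ belong to the eigenvalues $\mathcal N\le k$ and $\mathcal N>k$ respectively. Both parts have mean zero. By~(\ref{variational}) and~(\ref{number}), $\|g''\|_{-1}^2\le C\|g\|^2/k$. For the other part,
\[
\|g'\|_{-1}^2\le\tau\|g'\|^2\le\tau\,4^k\|\mathcal Tg\|^2=\tau\,\e^{c_2u/2}\|\mathcal Tg\|^2 .
\]
This proves both upper bounds in~(\ref{universal}).

Changing one spin multiplies $f$ by $\e^{O(\delta)}$, so $\Dir(f)\le Cu\|f\|^2$. Taking $h=f$ in~(\ref{variational}) gives $\tau_{\rm w}\ge\|f-1\|^2/\Dir(f)\ge c/u$.

For~(\ref{cdbound}) we use Lemma~\ref{multi} with $J=1$, $\theta_1=C$, $\theta_2=1+\tau$, $w_0=w$ and $w_1=w\e^{-c_1u/8}$. The hypothesis on $u$ ensures that $\theta_2w_1\le w$. With $\alpha=\frac12$, the right side of~(\ref{fractional}) is at most $\e^{-c_1u/8}$. Markov's inequality then gives $\nu(S^c)\le\nu(f>w)+\e^{-c_1u/16}$, and the Cauchy--Schwarz inequality completes the proof.
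\end{proof}

Apart from the constant $C$ and the last term, Equation~(\ref{cdbound}) is the bound that Chatterjee and Diaconis~\cite{CD18} proved for independent samples. Their converse needs no independence, since a run of $n\ll w$ sweeps is unlikely to record any state with $f>w$. The relaxation time enters only through the condition $N\delta^2\ge C\log(2+\tau)$, even at a first-order transition or in a glassy phase.

\section{Conclusions}
\label{concs}

We have studied the errors of the single histogram method when it is applied to the correlated output of an equilibrium single-spin simulation. For the critical two-dimensional Ising model, a run of $L^a$ sweeps with $a>z$ has asymptotically the same range, and the same error at the edge of that range, as an equal number of independent samples. For $L|\beta-\beta_c|$ fixed above $\sqrt{\pi z/8}$, the error bars on the energy and free energy are within a constant factor of those for independent samples. Similar conclusions hold for the models of Section~\ref{general} once $N\delta^2$ is a large enough multiple of $\log(2+\tau)$.

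None of this removes the need for a long run, as Corollary~\ref{length} shows. It does mean that measurements intended for reweighting should be recorded frequently. States that add almost nothing at the simulated temperature can be as valuable as independent ones at the target.

Some questions remain. For $\kappa<z$ we have only bracketed the run-length exponent, between $\max(\frac74,\kappa)$ and $z$. Closing this gap appears to require a comparison of the dynamic exponents for periodic and for fixed boundaries. We have not treated cluster algorithms. Nor have we located the thresholds for models whose specific heat diverges as a power. There the longest scales dominate the energy fluctuations, and we expect correlations to matter throughout the finite-size scaling window.

\end{document}
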